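\documentclass{article}

\usepackage[tbtags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the optimal trajectory of a control system\\ on an infinite temporal tree of finite height}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Keywords:} temporal graph, optimal control, Kirchhoff-type conditions, sweep method, stochastic process.

\medskip
The problem of bringing a linear system with delay to rest with the least energy goes back to N.N.~Krasovskii~\cite{Kras}. For equations of neutral type it was solved by A.L.~Skubachevskii~\cite{Skub}, who characterized the optimal trajectory by a boundary value problem. S.A.~Buterin \cite{But23,But24} extended this theory to finite trees whose edges are time intervals and whose branches are alternative scenarios.

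In \cite{But25}, Buterin turned to the equation without delay
\begin{equation}\label{eq}
y'(t)+by(t)=u(t),\quad 0<t<T,\quad T\in\mathbb N,
\end{equation}
where $b$ changes randomly at integer times within a bounded countable subset of $\mathbb C$. The scenarios now form a tree of finite height with vertices of infinite degree. Three theorems are stated there without proofs: the minimum energy problem is equivalent to a boundary value problem on the tree, the corresponding operator is self-adjoint and positive definite, and the boundary value problem is uniquely solvable with an a priori estimate.

The closest proofs are those for finite trees in \cite{But23,But24}, which cover much more general equations. They pass from a minimizer to an integral identity, and then recover smoothness and the vertex conditions by a lemma of du Bois-Reymond type. Solvability takes a separate argument, which in \cite{But24} draws on a compact Sobolev embedding. On a tree with infinitely many unit edges this compactness is lost.

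The present note derives all three theorems from one explicit construction and one integration by parts. We write down a solution of the boundary value problem, using only scalar linear equations of the first order, and observe that every solution is a strict minimizer. Both problems therefore have the same single solution. No necessary conditions have to be derived, and there is no need for weak solutions, a regularity lemma, a coercivity estimate or an abstract existence theorem.

The construction is a form of the classical sweep method \cite{GL}, which in control theory corresponds to the backward Riccati equation \cite{BH}. Similar recursions are known for Weyl functions on metric trees \cite{ASW} and for discrete-time control on finite scenario trees (see, e.g.,~\cite{SP}). A feedback law of the same shape as ours appears in the work of P.~Bank and M.~Vo\ss\ \cite{BV} on stochastic problems with a terminal constraint. The integration by parts, and its use to verify optimality, are as in \cite[Lemmas 1--3]{But24}. Our contribution is to show that the sweep, with bounds independent of the branching, replaces all the remaining steps.

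\medskip
We work in the setting of \cite{But25}, including the dependent scenarios and variable targets allowed in Remark~1 there. Let $\mathcal T$ be a rooted tree with edges $e_j=[v_{k_j},v_j]$, $j\in N\subset\mathbb N$, directed away from the root $v_0$ and parametrized by $t\in[0,1]$. Only $e_1$ leaves the root. The edge $e_j$ lies in the $n$th tier if the path from $v_0$ to $v_j$ has $n$ edges, and the number $T$ of tiers is finite. Put
$$
V_j:=\{\nu:k_\nu=j\},\quad N_1:=\{j\in N:V_j\ne\emptyset\},\quad N_2:=N\setminus N_1.
$$
The edges carry coefficients $b_j\in\mathbb C$ and, for $j\ne1$, conditional probabilities $\tilde p_j>0$, where
$$
M:=\sup_{j\in N}|b_j|<\infty,\qquad \sum_{\nu\in V_j}\tilde p_\nu=1,\quad j\in N_1.
$$
The probability of $e_j$ is given by $\alpha_1:=1$ and $\alpha_j:=\tilde p_j\alpha_{k_j}$. Thus $\sum_{\nu\in V_j}\alpha_\nu=\alpha_j$ for $j\in N_1$, and consequently $\sum_{j\in N_2}\alpha_j=1$.

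For $s=0,1,2$, let $W^s_{2,\alpha}$ be the Hilbert space of tuples $y=[y_j]_{j\in N}$ with
$$
\|y\|_s^2:=\sum_{j\in N}\alpha_j\|y_j\|^2_{W_2^s[0,1]}<\infty,
$$
and let $\langle\,\cdot\,,\cdot\,\rangle$ be the inner product of $L_{2,\alpha}:=W^0_{2,\alpha}$. The left-hand side of (\ref{eq}) becomes $\ell y:=[y_j'+b_jy_j]$, which lies in $L_{2,\alpha}$ for $y\in W^1_{2,\alpha}$ because $M<\infty$. The variational problem $\mathcal V$ is to minimize the energy
$$
J(y):=\|\ell y\|_0^2
$$
over all $y\in W^1_{2,\alpha}$ that satisfy the continuity conditions
\begin{equation}\label{cont}
y_j(0)=y_{k_j}(1),\quad j\ne1,
\end{equation}
and the boundary conditions
\begin{equation}\label{bc}
y_1(0)=\varphi_0,\qquad y_j(1)=\psi_j,\quad j\in N_2.
\end{equation}
Here $\varphi_0,\psi_j\in\mathbb C$ and $\|\psi\|^2:=\sum_{j\in N_2}\alpha_j|\psi_j|^2<\infty$. Since $\|\psi\|\le\sup|\psi_j|$, this covers both the common target $\psi_j=\varphi_1$ and the bounded targets of \cite{But25}.

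The boundary value problem $\mathcal B$ is to find $y\in W^2_{2,\alpha}$ that satisfies (\ref{cont}), (\ref{bc}), the equations
$$
\mathcal L_jy:=-y_j''-2i(\operatorname{Im}b_j)y_j'+|b_j|^2y_j=0,\quad 0<t<1,\quad j\in N,
$$
and the Kirchhoff-type conditions
\begin{equation}\label{kir}
y_j'(1)+\Big(b_j-\sum_{\nu\in V_j}\tilde p_\nu b_\nu\Big)y_j(1)=\sum_{\nu\in V_j}\tilde p_\nu y_\nu'(0),\quad j\in N_1.
\end{equation}
We write $\mathcal Ly:=[\mathcal L_jy]$. By $\mathcal W$ we denote the set of tuples in $W^1_{2,\alpha}$ that satisfy (\ref{cont}) and (\ref{bc}) with $\varphi_0=0$, $\psi=0$. The letter $C$ stands for various constants depending only on $M$ and $T$.

Under these assumptions we prove the following statements, numbered as in \cite{But25}.

\begin{theorem}\label{t1}
For $y\in W^1_{2,\alpha}$ to solve $\mathcal V$, it is necessary and sufficient that $y$ belong to $W^2_{2,\alpha}$ and solve $\mathcal B$.
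\end{theorem}

\begin{theorem}\label{t2}
The operator $Ay:=\mathcal Ly$, defined on all $y\in W^2_{2,\alpha}\cap\mathcal W$ that satisfy {\rm(\ref{kir})}, is self-adjoint and positive definite in $L_{2,\alpha}$.
\end{theorem}

\begin{theorem}\label{t3}
There is exactly one solution $y$ of $\mathcal B$, and $\|y\|_2\le C(|\varphi_0|+\|\psi\|)$.
\end{theorem}

The last estimate contains the bound for $\|y\|_1$ stated in \cite{But25}.

\medskip
It is convenient to express $\mathcal B$ through the control. If $y\in W^2_{2,\alpha}$ satisfies (\ref{cont}) and $u:=\ell y$, then $u\in W^1_{2,\alpha}$ and
\begin{equation}\label{fact}
\mathcal L_jy=-u_j'+\overline{b_j}u_j,
\end{equation}
while (\ref{kir}) is equivalent to
\begin{equation}\label{mean}
u_j(1)=\sum_{\nu\in V_j}\tilde p_\nu u_\nu(0),\quad j\in N_1.
\end{equation}
The series in (\ref{kir}), in (\ref{mean}) and in the next proof converge absolutely, by the Cauchy--Schwarz inequality and the bound $\|g\|_\infty:=\max_{[0,1]}|g|\le\sqrt2\,\|g\|_{W_2^1[0,1]}$.

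\begin{lemma}\label{l1}
If $y\in W^2_{2,\alpha}$ satisfies {\rm(\ref{cont})} and {\rm(\ref{kir})}, then $\langle\ell y,\ell w\rangle=\langle\mathcal Ly,w\rangle$ for all $w\in\mathcal W$.
\end{lemma}

\begin{proof}
By (\ref{fact}), the conditions on $w$, and (\ref{mean}), the difference of the two sides is
\[
\sum_{j\in N}\alpha_j\int_0^1(u_j\overline{w_j})'\,dt
=\sum_{j\in N_1}\alpha_j\Big(u_j(1)-\sum_{\nu\in V_j}\tilde p_\nu u_\nu(0)\Big)\overline{w_j(1)}=0.\qedhere
\]
\end{proof}

In the next lemma, a nonzero $f$ is needed only for Theorem~\ref{t2}.

\begin{lemma}\label{l2}
For every $f\in L_{2,\alpha}$, the equation $\mathcal Ly=f$ has a solution $y\in W^2_{2,\alpha}$ that satisfies {\rm(\ref{cont})--(\ref{kir})} and
$$
\|y\|_2^2\le CD,\qquad D:=|\varphi_0|^2+\|\psi\|^2+\|f\|_0^2.
$$
\end{lemma}

\begin{proof}
On each edge we take
\begin{equation}\label{ans}
y_j:=h_j-R_ju_j,
\end{equation}
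where the three functions on the right solve the linear equations
\begin{equation}\label{ode}
R_j'+2(\operatorname{Re}b_j)R_j=-1,\qquad h_j'+b_jh_j=-R_jf_j,\qquad u_j'-\overline{b_j}u_j=-f_j.
\end{equation}
For any choice of these solutions,
$$
y_j'+b_jy_j=-R_jf_j-(R_j'+b_jR_j)u_j-R_j(\overline{b_j}u_j-f_j)=u_j,
$$
so that $y_j\in W_2^2[0,1]$ and $\mathcal L_jy=f_j$. It remains to choose the constants of integration.

{\it From the last tier to the root.} For $j\in N_2$ put $R_j(1):=0$ and $h_j(1):=\psi_j$. For $j\in N_1$ determine $R_j(1)$ and $h_j(1)$ from
\begin{equation}\label{back}
\frac1{R_j(1)}=\sum_{\nu\in V_j}\frac{\tilde p_\nu}{R_\nu(0)},\qquad
\frac{h_j(1)}{R_j(1)}=\sum_{\nu\in V_j}\frac{\tilde p_\nu h_\nu(0)}{R_\nu(0)}.
\end{equation}
To see that this is possible, note that
$$
R_j(t)=e^{2(1-t)\operatorname{Re}b_j}R_j(1)+\int_0^{1-t}e^{2s\operatorname{Re}b_j}\,ds,
$$
and that for $j\in N_1$ the harmonic mean $R_j(1)$ lies between the infimum and the supremum of $R_\nu(0)$, $\nu\in V_j$. Induction over the $T$ tiers gives
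\begin{equation}\label{R}
R_j(0)\ge e^{-2M},\qquad 0\le R_j(t)\le C.
\end{equation}
Next, let $H_n$ be the sum of $\alpha_j\|h_j\|_\infty^2$ over the $n$th tier, with $H_{T+1}:=0$. Suppose that $H_{n+1}<\infty$ and that $e_j$, $j\in N_1$, lies in the $n$th tier. By (\ref{R}) and the Cauchy--Schwarz inequality, the second series in (\ref{back}) converges absolutely and $|h_j(1)|^2\le C\sum_{\nu\in V_j}\tilde p_\nu|h_\nu(0)|^2$. On every edge, (\ref{ode}) gives $\|h_j\|_\infty^2\le C(|h_j(1)|^2+\|f_j\|_{L_2}^2)$. Multiplying by $\alpha_j$ and summing over the tier, we get $H_n\le C(H_{n+1}+D)$. Thus all $h_j$ are well defined, and $H_n\le CD$ for all $n$.

{\it From the root to the last tier.} With the convention $y_0(1):=\varphi_0$, put successively
\begin{equation}\label{forw}
u_j(0):=\frac{h_j(0)-y_{k_j}(1)}{R_j(0)}.
\end{equation}
Then (\ref{ans}) gives $y_j(0)=y_{k_j}(1)$ for all $j\in N$ and $y_j(1)=\psi_j$ for $j\in N_2$, that is, (\ref{cont}) and (\ref{bc}). For $j\in N_1$, formulas (\ref{forw}), (\ref{back}) and (\ref{ans}) yield (\ref{mean}):
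$$
\sum_{\nu\in V_j}\tilde p_\nu u_\nu(0)=\frac{h_j(1)-y_j(1)}{R_j(1)}=u_j(1).
$$
Finally, by (\ref{ans}), (\ref{ode}), (\ref{R}) and (\ref{forw}),
$$
\|y_j\|_\infty^2+\|u_j\|_\infty^2\le C\big(|y_{k_j}(1)|^2+\|h_j\|_\infty^2+\|f_j\|_{L_2}^2\big).
$$
Let $Y_n$ be the sum of the left-hand sides over the $n$th tier with the weights $\alpha_j$, and let $Y_0:=0$. Since $\sum_{\nu\in V_j}\alpha_\nu=\alpha_j$ for $j\in N_1$, we obtain $Y_n\le C(Y_{n-1}+H_n+D)$. Hence $\|y\|_0^2+\|u\|_0^2\le CD$. The relations $y_j'=u_j-b_jy_j$ and $y_j''=\overline{b_j}u_j-f_j-b_jy_j'$ now give $\|y\|_2^2\le CD$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t1} and~\ref{t3}]
Let $y$ be any solution of $\mathcal B$. The tuples admissible for $\mathcal V$ are exactly $y+w$ with $w\in\mathcal W$, and Lemma~\ref{l1} gives
$$
J(y+w)=J(y)+J(w).
$$
If $J(w)=0$, then $w_j(t)=w_j(0)e^{-b_jt}$, so $w$ vanishes tier by tier, starting from $w_1(0)=0$. Thus $y$ solves $\mathcal V$, and no other tuple does. By Lemma~\ref{l2} with $f=0$, there is a solution of $\mathcal B$ obeying the required estimate. It is therefore the only solution of either problem.
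\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
The operator $A$ is injective by Theorem~\ref{t3}. By Lemma~\ref{l2} with $\varphi_0=0$, $\psi=0$, its inverse $G$ is defined on all of $L_{2,\alpha}$, and $\|G\|\le C$. Lemma~\ref{l1} gives $\langle f,Gf\rangle=J(Gf)\ge0$ for every $f$ in this complex Hilbert space, so $G$ is self-adjoint and nonnegative. Being the inverse of an injective self-adjoint operator, $A$ is densely defined and self-adjoint. Finally, for $y=Gf$ the inequality $G^2\le\|G\|G$ gives $\|y\|_0^2\le C\langle Ay,y\rangle$.
\end{proof}

The construction also shows how to apply the optimal control. For $f=0$, the numbers $R_j(0)$ and $h_j(0)$ are computed in advance. When the scenario $e_j$ begins, (\ref{forw}) determines $u_j(0)$ from the current state, and $u_j(t)=u_j(0)e^{\overline{b_j}t}$ is used until the next vertex.

\medskip
{\sc Example 1.} In the basic model of \cite{But25}, all $\psi_j$ equal $\varphi_1$, and at each of the times $1,\ldots,T-1$ the coefficient $b$ takes the value $\theta_l$ with probability $p_l$, independently of the past. For $f=0$, the values $r_n:=R_j(1)$ and $\eta_n:=h_j(1)$ then depend only on the tier $n$ of $e_j$. Indeed, with
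$$
\rho_n(\theta):=e^{2\operatorname{Re}\theta}r_n+\int_0^1e^{2s\operatorname{Re}\theta}\,ds,
$$
we have $r_T=0$, $\eta_T=\varphi_1$, and (\ref{back}) becomes
$$
\frac1{r_{n-1}}=\sum_l\frac{p_l}{\rho_n(\theta_l)},\qquad
\eta_{n-1}=r_{n-1}\eta_n\sum_l\frac{p_le^{\theta_l}}{\rho_n(\theta_l)},\qquad n=T,\ldots,2.
$$
If $b=\theta$ on $(n-1,n)$, the optimal control in (\ref{eq}) on this interval is
$$
u(t)=\frac{e^\theta\eta_n-y(n-1)}{\rho_n(\theta)}\,e^{\overline\theta(t-n+1)}.
$$
When all $\theta_l$ equal $b_1$, the probabilities drop out of these formulas, in agreement with Example~1 of \cite{But25}.

\begin{remark}
It is mentioned in \cite{But25} that the tree can also be built with unequal, uniformly bounded edge lengths. If all lengths lie in an interval $[\delta,\Delta]$ with $\delta>0$, the proofs above apply after the endpoint $1$ is replaced by the length of the edge. The constants, including those in (\ref{R}) and in the bound for $\|g\|_\infty$, then depend also on $\delta$ and $\Delta$.

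An upper bound on the lengths alone does not suffice for Theorem~\ref{t1}. Take a star with all $b_j=0$, $\varphi_0=1$ and $\psi=0$, in which $e_1$ has length $1$ and each $e_j$, $j\ge2$, has both length and probability $2^{1-j}$. By the Cauchy--Schwarz inequality, each of the latter edges contributes at least $|y_1(1)|^2$ to $J(y)$, so finite energy forces $y_1(1)=0$. The minimizer is therefore $y_1(t)=1-t$, $y_j=0$ for $j\ge2$, and it violates (\ref{kir}).
\end{remark}

\end{document}
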